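\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\Oset}{\mathcal{O}_{k,s}}
\newcommand{\ORT}{\mathsf{ORT}}
\newcommand{\DIS}{\mathsf{DIS}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eqdef}{\triangleq}
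\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{\huge The Price of Disjoint Supports in Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following question about multi-component sparse PCA: how much explained variance can be lost when $k$ orthogonal, $s$-sparse components are further required to have \emph{disjoint} supports?
We show that the loss is never more than a factor $\sqrt{s}/2+7$, whatever the data and the number of components.
For large $k$ this is optimal up to the additive constant.
The bound is attained by a linear-time rule that assigns each variable to one component at random, without looking at the data.
We then determine the worst-case loss for all $k\ge2$ and all $s$, up to universal constants.
It equals
\[
\sqrt{\frac{s}{\log k}\cdot\log\Bigl(1+\frac{k^2}{s\log k}\Bigr)},
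\]
and it is asymptotic to $k/(2\log k)$ when $k$ grows with $k^2=o(s\log k)$.
Our upper bounds recast the problem as unbiased quantization of the rows of the loading matrix.
The matching instances come from sparse frames.
\end{abstract}

\section{Introduction}

Sparse Principal Component Analysis (PCA) summarizes a data set by a few directions of large variance, each involving only a few variables.
Let $\A$ be a $d\times d$ positive semidefinite (PSD) covariance matrix.
The direct way to ask for $k\le d$ components of sparsity $s$ is to keep the orthogonality constraint of ordinary PCA:
\begin{align}
\ORT(\A)\eqdef\max_{\X\in\Oset}\Tr\bigl(\X^\T\A\X\bigr),\qquad
\Oset\eqdef\bigl\{\X\in\R^{d\times k}:\X^\T\X=\Id,\ \|\X^j\|_0\le s\ \forall j\bigr\},
\label{eq:ort}
\end{align}
where $\X^j$ is the $j$th column of $\X$.
Overlaps between supports make this problem difficult.
It is NP-hard already for two components and a matrix of rank two~\cite{dpz}.

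Asteris, Papailiopoulos, Kyrillidis and Dimakis~\cite{apkd} require the supports to be pairwise disjoint.
Orthogonality is then automatic, and each variable belongs to at most one component.
They approximate the resulting problem within a factor $1-\epsilon$ through bipartite matchings, in polynomial time for fixed rank and fixed $k$.
Writing $\A_I$ for the principal submatrix indexed by $I$, their optimal value is
\begin{align}
\DIS(\A)\eqdef\max\Bigl\{\sum_{j=1}^k\lmax(\A_{I_j}):\ I_1,\dots,I_k\subseteq[d]\text{ disjoint},\ |I_j|\le s\Bigr\}.
\label{eq:dis}
\end{align}
We allow empty sets, which contribute zero.\footnote{This does not change the maximum. For PSD $\A$ we have $\lmax(\A_{I\cup J})\le\lmax(\A_I)+\lmax(\A_J)$, so an empty set can be filled at no loss, either with an unused variable or by splitting another set. In~\cite{apkd} each component has exactly $s$ nonzero entries. That is feasible when $d\ge ks$, and the supremum is then~\eqref{eq:dis}. Our lower-bound instances can be padded with zero variables to satisfy $d\ge ks$.}

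The guarantees of~\cite{apkd} are relative to $\DIS(\A)$, so they do not account for the variance given up by choosing disjoint supports in the first place.
Some variance is lost.
For $\A=\Id_3-\frac13\mathbf{1}\mathbf{1}^\T$, $k=2$ and $s=3$, we have $\ORT(\A)=2$ and $\DIS(\A)=5/3$.
In this work we determine the \emph{price of disjointness}
\begin{align*}
\kappa(k,s)\eqdef\sup\bigl\{\ORT(\A)/\DIS(\A):\ d\ge k,\ \A\in\R^{d\times d}\text{ PSD},\ \A\ne\mathbf{0}\bigr\}.
\end{align*}
Two bounds are immediate.
Keeping only the best component gives $\kappa\le k$.
Keeping the $k$ variables of largest variance gives $\kappa\le s$, because $\ORT(\A)$ is at most the total variance of $ks$ variables.
Neither has the right order of growth.

\paragraph{Our Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item
We give a randomized rule that turns any $\X\in\Oset$ into disjoint components and loses a factor of at most $\sqrt s/2+7$ in expectation (Theorem~\ref{thm:upper}).
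In particular, the output of the algorithm of~\cite{apkd} captures at least a $(1-\epsilon)/(\sqrt s/2+7)$ fraction of the optimum of~\eqref{eq:ort}, for every $k$.
\item
We construct explicit matrices on which all disjoint solutions lose a factor $\lfloor\sqrt s\rfloor/2$ (Theorem~\ref{thm:lower}).
Hence
\[
\sup_k\kappa(k,s)=\tfrac12\sqrt s+O(1).
\]
The leading term is reached as soon as $k\ge s$.
\item
We determine $\kappa(k,s)$ up to universal constants for all $k$ and $s$ (Theorem~\ref{thm:all}).
It grows like $k/\log k$ until $k$ is about $\sqrt{s\log s}$, where it has order $\sqrt{s/\log s}$.
It then gains the remaining factor $\sqrt{\log s}$ slowly, and has order $\sqrt s$ once $k\ge s^{1/2+\epsilon}$ for a fixed $\epsilon>0$.
In the first regime we also find the leading constant (Theorem~\ref{thm:dense}).
\end{enumerate}

Throughout, logarithms are natural and $\|\cdot\|$ is the Euclidean or spectral norm.
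The notation $\lesssim$ hides universal constants.
We write $\x_i,\z_i\in\R^k$ for the $i$th rows of $\X$ and $\Z$, viewed as column vectors.

\section{Disjoint Components through Random Assignment}
\label{sec:assign}

We are given $\X\in\Oset$ and must decide which component keeps each variable.
An informal calculation suggests what to expect.
Suppose that every nonzero row of $\X$ has $t$ nonzero entries, all of magnitude $1/\sqrt s$, and assign each variable to one of its $t$ components at random.
Each component keeps about $s/t$ variables.
After normalization, the off-diagonal part of the objective shrinks by a factor $t$, while the diagonal part is unchanged.
The diagonal part is a $t/s$ fraction of the total variance of the variables in use.
By orthogonality, that total is at least the original objective.
The fraction retained is therefore at least about $1/t+t/s\ge2/\sqrt s$.

To obtain this bound for arbitrary patterns and magnitudes, we first remove $\A$ from the problem.
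Call a $d\times k$ matrix $\Z$ \emph{clustered}, with classes $I_1,\dots,I_k$, if
\begin{itemize}[leftmargin=1.5em,noitemsep]
\item the classes are disjoint, have size at most $s$, and cover the nonzero rows of $\Z$; and
\item the rows in each class are multiples of a common vector.
\end{itemize}
The columns of such a matrix lie in the span of at most $k$ disjoint sparse components.
We look for a random clustered matrix that equals $\X$ on average and has a small second moment.

\begin{lemma}
\label{lem:quant}
Let $\Z$ be a random clustered matrix with classes $I_1,\dots,I_k$, such that $\E\Z=\X$ and $\E\Z^\T\Z\preceq c\,\Id$. Then, for every PSD matrix $\A$,
\[
\Tr\bigl(\X^\T\A\X\bigr)\le c\cdot\E\sum_{j=1}^k\lmax(\A_{I_j}).
\]
\end{lemma}

Since $\Z^\T\Z=\sum_i\z_i\z_i^\T$, both moment conditions involve only the marginal laws of the rows.
The task is thus to quantize the rows of $\X$, without bias, onto $k$ shared random lines.

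The obvious lines are the coordinate axes of $\R^k$.
They account for the term $1/t$ above.
To gain the term $t/s$ as well, we tilt each axis towards the rows that are assigned to it.
The tilt appears only in the analysis, and the algorithm just draws the assignment.
Its probabilities saturate on large entries, which keeps any one entry from dominating a row that has many entries of the typical size $1/\sqrt s$.

\begin{algorithm}[ht]
\caption{Disjoint Supports by Random Assignment}
\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $\X\in\Oset$.
\ENSURE Disjoint sets $I_1,\dots,I_k$, with $I_j$ inside the support of $\X^j$.
\STATE $\sigma\gets\max\{s,16\}$; \ $I_1,\dots,I_k\gets\emptyset$
\FOR{\textbf{each} nonzero row $i$, independently}
\STATE Draw $J_i\in[k]$ with $\Pr[J_i=j]$ proportional to $X_{ij}^2/(1+\sigma X_{ij}^2)$
\STATE Add $i$ to $I_{J_i}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

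The new components are the leading eigenvectors of the matrices $\A_{I_j}$.

\begin{theorem}
\label{thm:upper}
For any $\X\in\Oset$ and any PSD matrix $\A$, the sets returned by Algorithm~\ref{alg:round} satisfy
\[
\E\sum_{j=1}^k\lmax(\A_{I_j})\ \ge\ \frac{\Tr(\X^\T\A\X)}{\sqrt s/2+7}.
\]
In particular, $\kappa(k,s)\le\sqrt s/2+7$ for all $k$ and $s$.
\end{theorem}

Given the nonzero entries of $\X$, the algorithm uses $O(ks)$ arithmetic operations.
Lemma~\ref{lem:quant} is proved in Section~\ref{sec:pf-quant}, and Theorem~\ref{thm:upper} in Section~\ref{sec:pf-upper}.

\subsection{Tight Instances via Sparse Frames}

The calculation above points to instances in which each variable appears in $t=\sqrt s$ components.
We also need any two variables to be nearly uncorrelated, so that no regrouping helps.
Suppose that $\B$ is a $tk\times k$ matrix with entries in $\{0,\pm1\}$ such that $\B^\T\B=t^2\Id$, each row has $t$ nonzero entries, and distinct rows have inner product in $\{0,\pm1\}$.
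For $\A=\B\B^\T$, the columns of $\B/t$ are $s$-sparse and capture the entire variance $kt^2$.
By Gershgorin's theorem, $\lmax(\A_I)\le t-1+|I|$, so disjoint components capture at most $k(2t-1)$.
In Section~\ref{sec:frames} we build such matrices from lines in a grid, and obtain the following.

\begin{theorem}
\label{thm:lower}
If $k\ge s^{5/2}$, then $\kappa(k,s)\ge\lfloor\sqrt s\rfloor/2$.
Moreover, $\kappa(k,s)=(\frac12+o(1))\sqrt s$ as $s\to\infty$, uniformly over $k\ge s$.
\end{theorem}

\section{Disjoint Components through Random Codebooks}
\label{sec:codebook}

Algorithm~\ref{alg:round} keeps each new component inside an old one.
With fewer components, it can be better to let a new component combine several old ones.
In terms of Lemma~\ref{lem:quant}, we quantize onto lines that involve several coordinates.

At one extreme we use a uniformly random orthonormal basis of $\R^k$.
The best of its $k$ lines captures about a $2\log k/k$ fraction of the squared length of any row, so the loss is about $k/(2\log k)$.
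This makes no use of the sparsity of the rows.
Taking the better of the two methods is not enough either.
For example, at $k=\sqrt s\log s$ both bounds have order $\sqrt s$, while the true price has order $\sqrt{s\log\log s/\log s}$.

We interpolate with a codebook of $k$ random vectors whose coordinates are differences of Poisson variables.
Each row selects a codeword by rejection sampling, which can simulate a likelihood ratio of up to $k$.
Rows that would need a larger ratio become singleton components, and unusually large entries are quantized onto the axes.
For any $\tau>0$, a suitable Poisson rate gives
\begin{align}
\kappa(k,s)\ \lesssim\ 1+\frac s\tau+\frac{\tau}{\log k}\Bigl(2+\log\Bigl(1+\frac{2k}\tau\Bigr)\Bigr).
\label{eq:tradeoff}
\end{align}
Here $\tau$ plays the role of the number of components per variable.
Random sparse frames show that the resulting bounds are optimal.

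\begin{theorem}
\label{thm:all}
There are universal constants $c,C>0$ such that, for all $k\ge2$ and $s\ge1$,
\[
c\cdot F(k,s)\le\kappa(k,s)\le C\cdot F(k,s),\qquad
F(k,s)\eqdef\sqrt{\frac{s}{\log k}\cdot\log\Bigl(1+\frac{k^2}{s\log k}\Bigr)}.
\]
\end{theorem}

\begin{theorem}
\label{thm:dense}
As $k\to\infty$, we have $\kappa(k,s)\le(1+o(1))\,k/(2\log k)$ uniformly in $s$.
If also $k^2/(s\log k)\to0$, then $\kappa(k,s)=(1+o(1))\,k/(2\log k)$.
\end{theorem}

The proofs are in Sections~\ref{sec:pf-dense} and~\ref{sec:pf-all}.
As in Algorithm~\ref{alg:round}, the supports in all our upper bounds are drawn without reference to $\A$.

\section{Related Work}

We know of no earlier worst-case comparison of~\eqref{eq:ort} and~\eqref{eq:dis} beyond the elementary bound $\min\{k,s\}$.
Following~\cite{apkd}, Del Pia~\cite{delpia} solved~\eqref{eq:dis} exactly for fixed rank and fixed $k$.
Under the same restrictions, Del Pia and Zhou~\cite{dpz} gave a fully polynomial approximation scheme for~\eqref{eq:ort}.
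Closest to our question is the work of Cory-Wright and Pauphilet~\cite{cwp}.
They round relaxations of~\eqref{eq:ort} to disjoint supports, certify the gap instance by instance, and observe that disjoint solutions often do well when the components are very sparse.
Our upper bounds are a worst-case counterpart of that observation, and our lower bounds apply to any method with disjoint output.

Dey, Mazumder, Molinaro and Wang~\cite{dey} make a comparison in the same spirit, between single-component sparse PCA and its $\ell_1$ relaxation.
Without the bound on $|I_j|$, problem~\eqref{eq:dis} is known in statistics as disjoint PCA or clustering of variables~\cite{vichi}.
Passing from orthonormal vectors to disjointly supported ones is also a step in the higher-order Cheeger inequalities~\cite{lot}, where the goal is to keep Laplacian Rayleigh quotients small.

Several of our tools are borrowed.
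Replacing a vector by one randomly sampled coordinate is Maurey's empirical method~\cite{pisier}.
Unbiased quantization with random codebooks is used in distributed optimization~\cite{vqsgd}, and selecting a shared codeword by rejection sampling is standard in channel simulation~\cite{hjmr}.
The rate $k/\log k$ is the familiar one for quantizing $\R^k$ with $\log k$ bits.
Theorem~\ref{thm:dense} adapts those arguments; see also the Gaussian clustering lower bound in~\cite{cohen}.
Theorems~\ref{thm:upper} and~\ref{thm:all} need more, because they must exploit sparsity while bounding the second moment in spectral norm.
The frames of Section~\ref{sec:frames} follow the construction of mutually unbiased bases by Wocjan and Beth~\cite{wb}, with weighing matrices in place of Hadamard matrices.
Steiner equiangular tight frames~\cite{fmt} are closely related.
The random frames of Lemma~\ref{lem:random} have the block distribution of Kane and Nelson~\cite{kn}.

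\section{Conclusions}

We determined the worst-case cost of requiring disjoint supports in sparse PCA.
With many components it is a factor $\sqrt s/2+O(1)$, achieved by assigning variables to components independently at random.
With fewer components, mixing them first reduces the loss to order $F(k,s)$, and no method does better.
Our results give the leading constant when $k\ge s\to\infty$, and when $k\to\infty$ with $k^2=o(s\log k)$.
Between these ranges the leading constant remains open.

\begin{thebibliography}{99}
\small
\bibitem{apkd} M.~Asteris, D.~Papailiopoulos, A.~Kyrillidis, and A.~G. Dimakis, ``Sparse PCA via bipartite matchings,'' in \emph{NIPS}, 2015. arXiv:1508.00625.
\bibitem{dpz} A.~Del Pia and D.~Zhou, ``Sparse PCA with overlapping supports: NP-hardness and an FPTAS,'' arXiv:2611.15810, 2026.
\bibitem{delpia} A.~Del Pia, ``Sparse PCA on fixed-rank matrices,'' \emph{Math. Program.}, 2023. arXiv:2201.02487.
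\bibitem{cwp} R.~Cory-Wright and J.~Pauphilet, ``Sparse PCA with multiple components,'' arXiv:2209.14790, 2022.
\bibitem{dey} S.~S. Dey, R.~Mazumder, M.~Molinaro, and G.~Wang, ``Sparse principal component analysis and its $l_1$-relaxation,'' arXiv:1712.00800, 2017.
\bibitem{vichi} M.~Vichi and G.~Saporta, ``Clustering and disjoint principal component analysis,'' \emph{Comput. Statist. Data Anal.}, 2009.
\bibitem{lot} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J. ACM}, 2014.
\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{vqsgd} V.~Gandikota, D.~Kane, R.~K. Maity, and A.~Mazumdar, ``vqSGD: Vector quantized stochastic gradient descent,'' arXiv:1911.07971, 2019.
\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inform. Theory}, 2010.
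\bibitem{cohen} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu, ``Dimensionality reduction for $k$-means clustering and low rank approximation,'' in \emph{STOC}, 2015. arXiv:1410.6801.
\bibitem{wb} P.~Wocjan and T.~Beth, ``New construction of mutually unbiased bases in square dimensions,'' \emph{Quantum Inf. Comput.}, 2005.
\bibitem{fmt} M.~Fickus, D.~G. Mixon, and J.~C. Tremain, ``Steiner equiangular tight frames,'' \emph{Linear Algebra Appl.}, 2012.
\bibitem{kn} D.~M. Kane and J.~Nelson, ``Sparser Johnson--Lindenstrauss transforms,'' \emph{J. ACM}, 2014.
\bibitem{huang} H.~Huang, ``Induced subgraphs of hypercubes and a proof of the sensitivity conjecture,'' \emph{Ann. of Math.}, 2019.
\bibitem{paley} R.~E.~A.~C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, 1933.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
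\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\section*{Supplemental Material}

\section{Construction of Sparse Frames -- Proof of Theorem~\ref{thm:lower}}
\label{sec:frames}

A \emph{weighing matrix} of order $n$ and weight $t$ is a matrix $\W\in\{0,\pm1\}^{n\times n}$ with $\W\W^\T=t\,\Id$.
Each of its rows and columns has $t$ nonzero entries.

\begin{lemma}
\label{lem:frame}
Suppose that a weighing matrix of order $n$ and weight $t\ge1$ exists.
Let $q$ be either a prime with $q\ge n$, or any integer with $q\ge nt$.
Then, for all $k\ge nq$ and $s\ge t^2$,
\[
\kappa(k,s)\ \ge\ \frac{t^2}{t+(t-1)\,k/(nq)}.
\]
\end{lemma}

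\begin{proof}
Let $\W$ be the weighing matrix.
Index the columns of $\B$ by the points of $[n]\times\mathbb{Z}_q$, and its rows by the triples $(\alpha,\beta,r)\in[t]\times\mathbb{Z}_q\times[n]$.
Row $(\alpha,\beta,r)$ is supported on the line $\{(a,\alpha a+\beta):a\in[n]\}$, with entry $W_{ra}$ at the $a$th point.

The lines of a fixed slope $\alpha$ partition the points.
The corresponding $nq$ rows therefore form $\sqrt t$ times an orthogonal matrix.
Hence $\B^\T\B=t^2\Id$, and every column of $\B$ has $t^2$ nonzero entries.
If lines of slopes $\alpha\ne\alpha'$ met at two abscissas $a\ne a'$, then $q$ would divide $(\alpha-\alpha')(a-a')$.
Either assumption on $q$ excludes this, since $t\le n$.
So distinct rows have inner product in $\{0,\pm1\}$.

Let $\A=\B\B^\T\oplus\mathbf{0}_{k\times k}$.
The columns of $\B/t$, together with $k-nq$ coordinate vectors in the zero block, show that $\ORT(\A)\ge nq\,t^2$.
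If $I$ contains $m$ rows of $\B$, then $\lmax(\A_I)\le t-1+m$ by Gershgorin's theorem.
As $\B$ has $tnq$ rows, $\DIS(\A)\le k(t-1)+tnq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\W$ is a symmetric weighing matrix of weight $w$, then
\[
\begin{bmatrix}\W&\W\\ \W&-\W\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\W&\Id\\ \Id&-\W\end{bmatrix}
\]
are symmetric weighing matrices of weights $2w$ and $w+1$.
(The first step is Sylvester's, and the second is the one used in~\cite{huang}.)
Starting from $[1]$ and following the binary expansion of $t=\lfloor\sqrt s\rfloor$, we reach weight $t$ with order $n\le t^2$.
If $k\ge s^{5/2}\ge n^2t$, then $q=\lfloor k/n\rfloor\ge nt$ and $k/(nq)\le1+1/t$.
Lemma~\ref{lem:frame} gives $\kappa(k,s)\ge t/2$.

For the second claim, fix $\epsilon\in(0,1/2)$ and let $k\ge s$, with $s$ large.
A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod 4$~\cite{paley}.
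By the prime number theorem for arithmetic progressions, we can therefore take $n=t\in[(1-2\epsilon)\sqrt s,(1-\epsilon)\sqrt s]$.
Since $k/n\ge\sqrt s$ is large, there is a prime $q\in[(1-\epsilon)k/n,\,k/n]$, and it satisfies $q\ge n$.
Lemma~\ref{lem:frame} gives
\begin{align}
\kappa(k,s')\ \ge\ (1-\epsilon)(1-2\epsilon)\sqrt s/2\qquad\text{for all }s'\ge s.
\label{eq:frame-asym}
\end{align}
Take $s'=s$. The matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\section{Proofs}

\subsection{Unbiased Quantization -- Proof of Lemma~\ref{lem:quant}}
\label{sec:pf-quant}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
The rows of $\Z$ in a nonempty class $I_j$ form a matrix of rank at most one.
Let $\mathbf{y}_j$ be a unit vector supported in $I_j$ whose span contains the columns of that matrix.
Then $\mathbf{\Pi}=\sum_j\mathbf{y}_j\mathbf{y}_j^\T$ is an orthogonal projection with $\mathbf{\Pi}\Z=\Z$.
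For $\bv\in\R^d$ and a unit vector $\mathbf{a}\in\R^k$, the Cauchy--Schwarz inequality gives
\[
\langle\bv,\X\mathbf{a}\rangle^2=\bigl(\E\langle\mathbf{\Pi}\bv,\Z\mathbf{a}\rangle\bigr)^2\le\E\|\mathbf{\Pi}\bv\|^2\cdot\E\|\Z\mathbf{a}\|^2\le c\cdot\bv^\T(\E\mathbf{\Pi})\bv.
\]
Maximizing over $\mathbf{a}$ shows that $\X\X^\T\preceq c\,\E\mathbf{\Pi}$.
Take the trace against $\A$ and use $\mathbf{y}_j^\T\A\mathbf{y}_j\le\lmax(\A_{I_j})$.
\end{proof}

For a $d\times k$ matrix $\B$, let $\cost(\B)$ be the infimum of $\|\E\Z^\T\Z\|$ over random clustered matrices $\Z$ with mean $\B$.
By Lemma~\ref{lem:quant}, any bound on $\cost(\X)$ that holds for all $d$ and all $\X\in\Oset$ is a bound on $\kappa(k,s)$.

\begin{lemma}
\label{lem:cost}
The cost has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\|\B\|^2\le\cost(\B)$, and $\sqrt{\cost(\B_1+\B_2)}\le\sqrt{\cost(\B_1)}+\sqrt{\cost(\B_2)}$.
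\item Let $\gamma\ge1$. If a random matrix $\Z$ is clustered except that it may use up to $\gamma k$ classes, then $\cost(\E\Z)\le\gamma\|\E\Z^\T\Z\|$. In particular, this holds with $\gamma=1+m/(ks)$ if $\Z$ always has at most $m$ nonzero rows and they lie on $k$ lines through the origin.
\item Suppose that the columns of $\B$ are $s$-sparse. Let $p_{ij}>0$ be defined on the support of $\B$, with $\sum_jp_{ij}\le1$ for all $i$. Then $\cost(\B)\le\max_j\sum_iB_{ij}^2/p_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is Jensen's inequality.
For the second, let $\Z_r$ be clustered with mean $\B_r$ and $\E\Z_r^\T\Z_r\preceq c_r^2\Id$, where $c_r>0$ and $r=1,2$.
Choose $r$ with probability $\pi_r=c_r/(c_1+c_2)$ and output $\Z_r/\pi_r$.
The mean is $\B_1+\B_2$, and the second moment is at most $(c_1+c_2)^2\Id$.

(b) Add empty classes until there are $N=\lfloor\gamma k\rfloor$.
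Keep $k$ of them uniformly at random, multiply their rows by $N/k$, and set the other rows to zero.
This preserves the mean and multiplies the second moment by $N/k$.
For the last claim, cutting the rows on each line into groups of size at most $s$ produces at most $k+m/s$ classes.

(c) Let $\z_i=(B_{ij}/p_{ij})\,\e_j$ with probability $p_{ij}$, and $\z_i=\mathbf{0}$ otherwise.
The $j$th class lies in the support of $\B^j$.
The matrix $\E\Z^\T\Z$ is diagonal, with entries $\sum_iB_{ij}^2/p_{ij}$.
\end{proof}

\subsection{Guarantees of Algorithm~\ref{alg:round} -- Proof of Theorem~\ref{thm:upper}}
\label{sec:pf-upper}

We construct a matrix $\Z$ as in Lemma~\ref{lem:quant} whose classes are the sets drawn by the algorithm.
Zero rows of $\X$ stay zero.
Quantities with two indices are defined, and summed, only over pairs with $X_{ij}\ne0$.
Let
\[
h_{ij}\eqdef\frac{1+\sigma X_{ij}^2}{2},\qquad
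c_{ij}\eqdef\frac{\sqrt\sigma X_{ij}}{h_{ij}},\qquad
\phi_{ij}\eqdef\frac{\sigma X_{ij}^2}{h_{ij}},\qquad
R_i\eqdef\sum_j\phi_{ij},\qquad
p_{ij}\eqdef\frac{\phi_{ij}}{R_i}.
\]
Then $p_{ij}=\Pr[J_i=j]$.
Since the columns of $\X$ are $s$-sparse unit vectors,
\begin{align}
|c_{ij}|\le1,\qquad 0<\phi_{ij}<2,\qquad X_{ij}c_{ij}=\phi_{ij}/\sqrt\sigma,\qquad\sum_ih_{ij}\le\sigma.
\label{eq:basic}
\end{align}
Define the tilted axes and the quantized rows by
\[
\mathbf{u}_j\eqdef\e_j+\sum_i\bigl(\mathbf{1}[J_i=j]-p_{ij}\bigr)c_{ij}\,\x_i,
\qquad
\z_i\eqdef\frac{\beta_iX_{ij}}{p_{ij}}\,\mathbf{u}_j\quad\text{when }J_i=j,
\]
where
\begin{align}
\beta_i\eqdef\Bigl(1+\frac1{\sqrt\sigma}\sum_j(1-p_{ij})\phi_{ij}\Bigr)^{-1}\le\frac{\sqrt\sigma}{\sqrt\sigma-2+R_i}.
\label{eq:beta}
\end{align}
The inequality holds because $\sum_jp_{ij}\phi_{ij}\le2$.
The matrix $\Z$ is clustered, with classes $I_1,\dots,I_k$.

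\paragraph{The mean.}
By independence, $\E[\mathbf{u}_j\mid J_i=j]=\e_j+(1-p_{ij})c_{ij}\x_i$.
By~\eqref{eq:basic} and the choice of $\beta_i$,
\[
\E\z_i=\beta_i\sum_jX_{ij}\bigl(\e_j+(1-p_{ij})c_{ij}\x_i\bigr)=\x_i.
\]

\paragraph{The second moment.}
Let $w_{ij}\eqdef\beta_i^2X_{ij}^2/p_{ij}$ and $\eta_i\eqdef\beta_i^2R_i/\sqrt\sigma$, so that $w_{ij}=\eta_ih_{ij}/\sqrt\sigma$.
By~\eqref{eq:beta} and the inequality $(a+b)^2\ge4ab$,
\[
\eta_i\le\frac{\sqrt\sigma R_i}{(\sqrt\sigma-2+R_i)^2}\le\frac{\sqrt\sigma}{4(\sqrt\sigma-2)}\eqdef\eta.
\]
Together with~\eqref{eq:basic} and~\eqref{eq:beta}, this gives
\begin{align}
\sum_iw_{ij}\le\eta\sqrt\sigma,\qquad
w_{ij}c_{ij}=\eta_iX_{ij},\qquad
\sum_jw_{ij}c_{ij}^2=\frac{\beta_i^2R_i^2}{\sigma}\le1.
\label{eq:w}
\end{align}
Fix a unit vector $\mathbf{a}\in\R^k$ and let $\mathbf{b}=\X\mathbf{a}$.
By orthonormality, $\|\mathbf{b}\|=1$.
Given $J_i=j$, the variable $\langle\mathbf{u}_j,\mathbf{a}\rangle$ has mean $a_j+(1-p_{ij})c_{ij}b_i$ and variance at most $\sum_lp_{lj}b_l^2$.
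Therefore
\begin{align*}
\E\|\Z\mathbf{a}\|^2
&=\sum_{i,j}w_{ij}\,\E\bigl[\langle\mathbf{u}_j,\mathbf{a}\rangle^2\mid J_i=j\bigr]\\
&\le\sum_{i,j}w_{ij}\Bigl(a_j^2+\sum_lp_{lj}b_l^2\Bigr)+\sum_{i,j}w_{ij}c_{ij}^2b_i^2+2\sum_{i,j}w_{ij}c_{ij}(1-p_{ij})a_jb_i.
\end{align*}
By~\eqref{eq:w}, the first sum is at most $\eta\sqrt\sigma(\|\mathbf{a}\|^2+\|\mathbf{b}\|^2)=2\eta\sqrt\sigma$, and the second is at most $1$.
The last term equals
\[
2\sum_i\eta_ib_i^2-2\sum_{i,j}\eta_i\,p_{ij}b_i\,X_{ij}a_j
\ \le\ 2\eta+2\eta\Bigl(\sum_{i,j}p_{ij}^2b_i^2\Bigr)^{1/2}\Bigl(\sum_{i,j}X_{ij}^2a_j^2\Bigr)^{1/2}\ \le\ 4\eta.
\]
Since $\sigma=\max\{s,16\}$, we conclude that
\[
\E\|\Z\mathbf{a}\|^2\le2\eta(\sqrt\sigma+2)+1=\frac{\sqrt\sigma}2+\frac{2\sqrt\sigma}{\sqrt\sigma-2}+1\le\frac{\sqrt\sigma}2+5\le\frac{\sqrt s}2+7.
\]
Lemma~\ref{lem:quant} completes the proof.\qed

\subsection{Guarantees of a Random Basis -- Proof of Theorem~\ref{thm:dense}}
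\label{sec:pf-dense}

\paragraph{Upper bound.}
Let $\mathbf{q}_1,\dots,\mathbf{q}_k$ be the columns of a uniformly random orthogonal matrix, and let $\gamma\eqdef\E\max_l\langle\e_1,\mathbf{q}_l\rangle^2$.
The length and the direction of a standard Gaussian vector $\g\in\R^k$ are independent, so
\[
k\gamma=\E\max_lg_l^2=(2+o(1))\log k.
\]
For $\x\in\R^k$, let $Q(\x)=\gamma^{-1}\langle\x,\mathbf{q}_l\rangle\mathbf{q}_l$, where $l$ maximizes $\langle\x,\mathbf{q}_l\rangle^2$.
By orthogonal invariance, $\E Q(\x)$ is a multiple of $\x$.
Its inner product with $\x$ is $\|\x\|^2$, so $\E Q(\x)=\x$.
Likewise,
\[
\E\,Q(\x)Q(\x)^\T=a\,\x\x^\T+b\,\|\x\|^2\Id
\]
for constants $a,b$, and taking traces gives $a+kb=1/\gamma$.
For $\X\in\Oset$ it follows that $\sum_i\E\,Q(\x_i)Q(\x_i)^\T=\gamma^{-1}\Id$.

Write $\X=\X_1+\X_2$, where $\X_1$ consists of the rows with at most $\sqrt k$ nonzero entries.
Lemma~\ref{lem:cost}(c) with $p_{ij}=1/\sqrt k$ gives $\cost(\X_1)\le\sqrt k$.
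The matrix $\X_2$ has at most $s\sqrt k$ nonzero rows.
Applying $Q$ to them with a common basis, Lemma~\ref{lem:cost}(b) gives $\cost(\X_2)\le(1+k^{-1/2})/\gamma$.
By Lemma~\ref{lem:cost}(a),
\begin{align}
\kappa(k,s)\le\Bigl(k^{1/4}+\sqrt{(1+k^{-1/2})/\gamma}\Bigr)^2=(1+o(1))\frac{k}{2\log k}.
\label{eq:dense}
\end{align}

\paragraph{Lower bound.}
Suppose that $k^2=o(s\log k)$, so that eventually $s\ge k$.
Let $\G$ be an $s\times k$ standard Gaussian matrix and $\A=\G\G^\T$.
Then $\ORT(\A)=\|\G\|_F^2$, and $\E\|\G\|_F\ge\sqrt{sk-1}$ by Lemma~\ref{lem:gauss}.

Write $\G_I$ for the rows of $\G$ indexed by $I$.
The quantity $\sqrt{\DIS(\A)}$ is the maximum of $(\sum_j\|\G_{I_j}\|^2)^{1/2}$ over the $k^s$ ordered partitions of $[s]$.
Each of these is a $1$-Lipschitz function of $\G$.
By Lemma~\ref{lem:gauss} and the triangle inequality, its mean is at most
\[
\Bigl(\sum_j\Bigl[\bigl(\sqrt k+\sqrt{|I_j|}\bigr)^2+1\Bigr]\Bigr)^{1/2}\le k+\sqrt s+\sqrt k.
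\]
The same lemma then gives
\[
\E\sqrt{\DIS(\A)}\le k+\sqrt s+\sqrt k+\sqrt{2s\log k}=(1+o(1))\sqrt{2s\log k}.
\]
Taking expectations in $\sqrt{\ORT(\A)}\le\sqrt{\kappa(k,s)\,\DIS(\A)}$ yields $\kappa(k,s)\ge(1-o(1))\,k/(2\log k)$.\qed

\subsection{Guarantees of a Poisson Codebook -- Proof of Theorem~\ref{thm:all}}
\label{sec:pf-all}

We prove~\eqref{eq:tradeoff}, then construct the matching instances, and finally choose the parameters.

\begin{lemma}
\label{lem:poisson}
Let $k\ge2$, $\tau>0$, and $H\eqdef\frac{4\tau}{\log k}\bigl(2+\log(1+2k/\tau)\bigr)$.
Every $\X\in\Oset$ satisfies $\cost(\X)\lesssim1+s/\tau+H$.
\end{lemma}

\begin{proof}
Let $\theta\eqdef\tau/\sqrt s$ and $\delta\eqdef\theta^2/k$, and define
\[
\psi(a)\eqdef(\delta+a)\log(1+2a/\delta),\qquad
\nu_i\eqdef\frac4{\log k}\sum_j\psi(\theta|X_{ij}|).
\]
For $a\ge0$ we have $\psi(a)\le2a+a\log(1+2a/\delta)$, and $\psi(\lambda a)\le\lambda^2\psi(a)$ for $\lambda\ge1$.
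Fix a column $j$ and let $L=\|\X^j\|_1\le\sqrt s$.
Jensen's inequality with weights $|X_{ij}|/L$ gives
\[
\sum_i\psi(\theta|X_{ij}|)\le\theta L\Bigl(2+\log\Bigl(1+\frac{2k}{\theta L}\Bigr)\Bigr)\le\frac{H\log k}4,
\]
where we used that the middle expression increases with $L$.
Hence $\sum_i\nu_i\le kH$.
We split $\X=\X_0+\X_1+\X_2$ and bound the three costs separately.

\medskip\noindent\textbf{Heavy rows.}
Let $\X_0$ consist of the rows with $\nu_i>1$.
There are at most $kH$ of them, and $\|\X_0\|\le1$.
Lemma~\ref{lem:cost}(b) with singleton classes gives $\cost(\X_0)\le\max\{1,H\}$.

For each remaining nonzero row, put
\[
\theta_i\eqdef\theta/\sqrt{\nu_i}\ge\theta,\qquad a_{ij}\eqdef\theta_i|X_{ij}|,\qquad\ell_{ij}\eqdef\log(1+2a_{ij}/\delta).
\]
With $i$ ranging over these rows, we have
\begin{align}
\sum_j(\delta+a_{ij})\ell_{ij}\le\frac{\log k}4,\qquad
\sum_i\frac{\delta}{\theta_i^2}\le H,\qquad
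\sum_i\frac{a_{ij}}{\theta_i^2}=\sum_i\frac{|X_{ij}|}{\theta_i}\le\frac s\tau.
\label{eq:budget}
\end{align}
The first bound follows from the scaling property of $\psi$, the second from $\sum_i\nu_i\le kH$, and the third from $\theta_i\ge\theta$.

\medskip\noindent\textbf{Large entries.}
Let $\X_1$ consist of the entries of these rows with $\ell_{ij}>\frac12\log k$.
By~\eqref{eq:budget}, the corresponding $a_{ij}$ sum to at most $1/2$ in each row.
Lemma~\ref{lem:cost}(c) with $p_{ij}=a_{ij}$ gives $\cost(\X_1)\le s/\tau$.
By Lemma~\ref{lem:cost}(a), the remainder $\X_2$ satisfies
\begin{align}
\|\X_2\|\le\|\X-\X_0\|+\|\X_1\|\le1+\sqrt{s/\tau}.
\label{eq:x2}
\end{align}

\medskip\noindent\textbf{The codebook.}
A codeword is an array $\omega=(n_j^+,n_j^-)_{j\in[k]}$ of nonnegative integers.
It determines vectors $\bn,\bzeta\in\R^k$ by $n_j=n_j^++n_j^-$ and $\zeta_j=n_j^+-n_j^-$.
Let $\pi$ be the law under which all $n_j^\pm$ are independent Poisson variables of mean $\delta/2$.
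Draw $\omega_1,\dots,\omega_k$ independently from $\pi$.
These codewords are shared by all rows.

Fix a nonzero row $\x$ of $\X_2$, with index $i$.
Write $a_j=\theta_i|x_j|\le a_{ij}$ and $\ell_j=\log(1+2a_j/\delta)\le\frac12\log k$.
Consider the set
\[
\mathcal{G}\eqdef\Bigl\{\bn:\ \sum_jn_j\ell_j\le\log k\Bigr\}.
\]
Suppose that the $n_j$ are independent Poisson variables of means $\delta+a_j$.
By~\eqref{eq:budget} and Markov's inequality, $\sum_jn_j\ell_j\le\frac12\log k$ with probability at least $1/2$.
Therefore
\[
\gamma_0\eqdef\Pr[\bn\in\mathcal{G}]\ge\tfrac12,\qquad
\gamma_j\eqdef\Pr[\bn+\e_j\in\mathcal{G}]\ge\tfrac12\quad(j\in[k]).
\]
Put $b_j\eqdef\theta_ix_j/(2\gamma_j)$, so that $|b_j|\le a_j$.
Let $\mu$ be the law under which the $n_j^\pm$ are independent Poisson variables of means $(\delta+a_j\pm b_j)/2$.
Under $\mu$, the vector $\bn$ has the law just considered.
We need three facts about $\mu$.

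First, the means under $\mu$ lie between $\delta/2$ and $(\delta+2a_j)/2$.
Hence $d\mu/d\pi\le\exp(\sum_jn_j\ell_j)$, which is at most $k$ on $\mathcal{G}$.

Second, $\E_\mu[\zeta_j\mid\bn]=n_jb_j/(\delta+a_j)$.
The Poisson identity $\E[n_jf(\bn)]=(\delta+a_j)\,\E f(\bn+\e_j)$ then gives $\E_\mu[\zeta_j\mathbf{1}_{\mathcal{G}}]=b_j\gamma_j=\theta_ix_j/2$.
Thus
\[
\E_\mu[\bzeta\mid\mathcal{G}]=\frac{\theta_i}{2\gamma_0}\,\x.
\]

Third, $\bzeta$ has covariance $\D_i\eqdef\diag(\delta+a_j)$ under $\mu$.
Its covariance given $\mathcal{G}$ is at most its conditional second moment about $\E_\mu\bzeta$, and hence at most $\D_i/\gamma_0$.

\medskip\noindent\textbf{Rejection sampling.}
The row scans $\omega_1,\dots,\omega_k$ in order.
It accepts $\omega_l$ with probability $\frac1k\bigl(\mathbf{1}_{\mathcal{G}}\frac{d\mu}{d\pi}\bigr)(\omega_l)\le1$, and stops at the first acceptance.
Some codeword is accepted with probability
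\[
\rho=1-(1-\gamma_0/k)^k\ge\gamma_0/2\ge1/4,
\]
and the accepted codeword then has law $\mu(\cdot\mid\mathcal{G})$.
Set $\z_i=\frac{2\gamma_0}{\rho\theta_i}\bzeta$ for that codeword, and $\z_i=\mathbf{0}$ if none is accepted.
By the second and third facts, $\E\z_i=\x$ and
\[
\E\,\z_i\z_i^\T\preceq\frac1\rho\,\x\x^\T+\frac{4\gamma_0}{\rho\theta_i^2}\,\D_i\preceq4\,\x\x^\T+\frac8{\theta_i^2}\,\D_i.
\]
Summing over the rows, and using~\eqref{eq:budget} and~\eqref{eq:x2},
\[
\|\E\Z^\T\Z\|\le4\bigl(1+\sqrt{s/\tau}\bigr)^2+8(H+s/\tau).
\]
The matrix $\Z$ has at most $ks$ nonzero rows, and they lie on $k$ lines.
By Lemma~\ref{lem:cost}(b), $\cost(\X_2)$ is at most twice this bound.
Lemma~\ref{lem:cost}(a) combines the three parts.
\end{proof}

\begin{lemma}
\label{lem:random}
Let $k\ge2$, and let $t\le k$ and $m$ be positive integers.
Put $q=\lfloor k/t\rfloor$ and $\ell=\log(1+q)$.
If $\log k\le m\le t\ell/\log k$ and $s\ge12mt+k$, then $\kappa(k,s)\ge m/7680$.
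\end{lemma}

\begin{proof}
Let $\B$ be the following random $km\times k$ matrix.
Its first $tq$ columns form $t$ blocks of size $q$, and any other columns are zero.
Independently for each row and each block, one uniformly chosen entry is a random sign and the rest are zero.

\medskip\noindent\textbf{Small submatrices.}
Fix a unit vector $\bv\in\R^{km}$.
The $t$ blocks of $\B^\T\bv$ are independent, and Lemma~\ref{lem:mgf} applies to each.
By Markov's inequality,
\[
\Pr\bigl[\|\B^\T\bv\|^2>80t\bigr]\le e^{2t\ell-10t\ell}=e^{-8t\ell}.
\]
For each set $I$ of $m$ rows, take a $\frac12$-net of the unit sphere of $\R^I$ of size at most $5^m$.
The nets have at most $\binom{km}{m}5^m\le(5ek)^m\le k^{5m}\le e^{5t\ell}$ points in total.
With probability at least $1-e^{-3t\ell}\ge7/8$, we therefore have
\begin{align}
\|\B_I\|^2\le320t\qquad\text{for every set $I$ of at most $m$ rows.}
\label{eq:small}
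\end{align}

\medskip\noindent\textbf{The whole matrix.}
The rows are independent and have squared length $t$.
Moreover, $\|\E\B^\T\B\|=km/q\in[mt,2mt]$.
By Lemma~\ref{lem:chernoff} with $x=6$, the bound $\|\B\|^2\le M\eqdef12mt$ fails with probability at most $k\,2^{-6m}\le k^{-3}\le1/8$.
Fix a matrix $\B$ that satisfies this bound and~\eqref{eq:small}.
Each of its columns has at most $\|\B\|^2\le M$ nonzero entries.

\medskip\noindent\textbf{The instance.}
We make the columns exactly orthonormal by adding $k$ variables of zero variance:
\[
\A=\begin{bmatrix}\B\B^\T&\mathbf{0}\\ \mathbf{0}&\mathbf{0}\end{bmatrix},\qquad
\X=\begin{bmatrix}\B/\sqrt M\\ (\Id-\B^\T\B/M)^{1/2}\end{bmatrix}.
\]
Since $s\ge M+k$, we have $\X\in\Oset$. Hence
\[
\ORT(\A)\ge\frac{\|\B^\T\B\|_F^2}{M}\ge\frac{(\Tr\B^\T\B)^2}{kM}=\frac{kmt}{12}.
\]
Any $k$ disjoint sets of rows of $\B$ can be cut into at most $2k$ sets of size at most $m$.
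By~\eqref{eq:small} and the subadditivity of $I\mapsto\lmax(\A_I)$, we get $\DIS(\A)\le640kt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $F=F(k,s)$ and $u=k^2/(s\log k)$, so that
\[
F^2=\frac{s\log(1+u)}{\log k},\qquad\frac{kF}s=\sqrt{u\log(1+u)}.
\]
The function $F$ increases with $s$, and $F\ge F(k,1)\ge1$.
From $\log(1+u)\le u$ and $1+u\le k^3$, we get $F\le k/\log k$ and $F\le\sqrt{3s}$.

\medskip\noindent\textbf{Upper bound.}
If $u\le1$, then $F\ge\sqrt{\log2}\cdot k/\log k$, and~\eqref{eq:dense} suffices.
If $u>1$, apply Lemma~\ref{lem:poisson} with $\tau=s/F$.
Then $k/\tau\le u$, so $H\lesssim\tau\log(1+u)/\log k=F$.
Hence $\kappa(k,s)\lesssim F$.

\medskip\noindent\textbf{Lower bound.}
Since $\kappa\ge1$, the upper bounds on $F$ let us assume that both $k$ and $s$ exceed a large constant.
If $s<2k$, apply~\eqref{eq:frame-asym} with $\epsilon=1/4$ and with $(\lfloor s/2\rfloor,s)$ in place of $(s,s')$.
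This gives $\kappa(k,s)\gtrsim\sqrt s\gtrsim F$.

If $s\ge2k$, we apply Lemma~\ref{lem:random} with $t=\min\{k,\lceil s/F\rceil\}$ and $m=\lfloor F/48\rfloor$.
As $F\le s$, we have $t\le2s/F$, and so $12mt+k\le s$.
As $F\ge F(k,2k)\gtrsim\sqrt k$, we have $m\ge\log k$.
It remains to check that $m\le t\ell/\log k$.

If $t=k$, then $t\ell/\log k=k\log2/\log k\ge F\log2$.
Otherwise $s/F\le t<k$, which forces $u>1$.
In that case
\[
1+q\ge\frac kt\ge\frac12\sqrt{u\log(1+u)}\ge\frac14\sqrt{1+u}.
\]
Since also $1+q\ge2$, we get $(1+q)^3\ge\sqrt{1+u}$, that is, $\ell\ge\frac16\log(1+u)$.
Hence $t\ell/\log k\ge F/6$.
In both cases the lemma applies and gives $\kappa(k,s)\gtrsim F$.
\end{proof}

\section{Auxiliary Technical Lemmata}

The first two lemmata are standard.

\begin{lemma}[\cite{blm,ds}]
\label{lem:gauss}
Let $f,f_1,\dots,f_N$ be $1$-Lipschitz functions of a standard Gaussian vector.
Then $\operatorname{Var}f\le1$, and $f$ exceeds its median by more than $x\ge0$ with probability at most $e^{-x^2/2}$.
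Further, $\E\max_rf_r\le\max_r\E f_r+\sqrt{2\log N}$.
A standard Gaussian $a\times b$ matrix $\G$ satisfies $\E\|\G\|\le\sqrt a+\sqrt b$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound~\cite{tropp}]
\label{lem:chernoff}
Let $\mathbf{S}$ be a sum of independent random $k\times k$ PSD matrices, each of norm at most $R$, and let $\mu=\|\E\mathbf{S}\|$.
Then $\Pr[\|\mathbf{S}\|\ge x\mu]\le k\,(e/x)^{x\mu/R}$ for all $x\ge e$.
\end{lemma}

\begin{lemma}
\label{lem:mgf}
Let $\mathbf{w}_1,\dots,\mathbf{w}_n$ be independent and uniform on $\{\pm\e_1,\dots,\pm\e_q\}$, and let $\ell=\log(1+q)$.
For any unit vector $\bv\in\R^n$,
\[
\E\exp\Bigl(\frac\ell8\,\Bigl\|\sum_iv_i\mathbf{w}_i\Bigr\|^2\Bigr)\le e^{2\ell}.
\]
\end{lemma}

\begin{proof}
On $\R^q$, consider the Orlicz norm
\[
N(\g)\eqdef\inf\Bigl\{r>0:\ \frac1q\sum_{h=1}^qe^{g_h^2/r^2}\le2\Bigr\}.
\]
Expanding the exponential shows that $\frac1q\sum_hg_h^{2p}\le p!\,N(\g)^{2p}$ for all integers $p\ge1$.
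Since $(2p)!\ge2^p(p!)^2$, it follows that $\frac1q\sum_h\cosh(yg_h)\le e^{y^2N(\g)^2/2}$ for all real $y$.
Now let $\g$ be standard Gaussian and $\lambda=\ell/8$. Then
\[
\E\,e^{\lambda\|\sum_iv_i\mathbf{w}_i\|^2}
=\E\,e^{\sqrt{2\lambda}\sum_iv_i\langle\g,\mathbf{w}_i\rangle}
=\E_\g\prod_i\frac1q\sum_h\cosh\bigl(\sqrt{2\lambda}\,v_ig_h\bigr)
\le\E\,e^{\lambda N(\g)^2}.
\]
The function $e^x-1$ is superadditive on $[0,\infty)$, which gives $N(\g)\le\|\g\|/\sqrt\ell$.
So $N$ is $\ell^{-1/2}$-Lipschitz.
Also, $\E[e^{g_1^2/4}-1]=\sqrt2-1$, so Markov's inequality gives $\Pr[N(\g)>2]<1/2$.
By Lemma~\ref{lem:gauss}, the variable $Y=\max\{N(\g)-2,0\}^2$ satisfies $\Pr[Y>x]\le e^{-\ell x/2}$.
Hence $\E e^{\ell Y/4}\le2$.
Finally, $N(\g)^2\le8+2Y$, and so $\E e^{\lambda N(\g)^2}\le2e^\ell\le e^{2\ell}$.
\end{proof}

\end{document}
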